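\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\feats}{\mbox{\sc Feats}}
\newcommand{\types}{\mbox{\sc Types}}
\newcommand{\subsumes}{\sqsubseteq}
\newcommand{\derives}{\leadsto}
\newcommand{\qbar}{\bar{q}}
\newcommand{\M}{\mathcal{M}}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}

\title{A Counting Proof of the Well-foundedness of Acyclic Subsumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wintner and Francez proved that, over finite sets of types and features,
subsumption of acyclic typed feature structures is well-founded. They
construct a rank function and verify by cases that it is strictly monotone.
We replace this construction by one inequality: a structure that subsumes $B$
has no more nodes than $B$ has paths. The argument covers multi-rooted
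structures, and shows that an acyclic structure has only finitely many
generalizations up to renaming. We also give a short proof that chart parsing
on acyclic structures terminates, for parsers whose subsumption check compares
the recognized parts of items. For this, weak off-line parsability must either
constrain all incomparable pairs with the same span, or be accompanied by an
additional invariant of the parser.
\end{abstract}

\section{Introduction}

In a unification grammar, words and phrases are described by feature
structures, and one description \emph{subsumes} another if it is at least as
general~\cite{carpenter}. A chart parser may repeatedly replace a description
by a more general one, so it matters whether this can go on forever. The main
theorem of Wintner and Francez~\cite[Theorem~3.4]{wf} is that it cannot, for
acyclic typed feature structures (TFSs) over finite sets of types and
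features. They apply the theorem to the termination of parsing.

The proofs known to us~\cite{wf,report,thesis} all use a rank function.
In~\cite{wf} the rank is the sum of a path count, a weighted count of types
and a count of reentrancies. One lemma lists three ways in which subsumption
can be strict, and another follows the summands through a case analysis. We
prove the same theorem, with no added hypothesis, by bounding the size of the
structures that subsume a given one. No rank is needed, and neither is any
analysis of strict subsumption or of reentrancy.

The strategy is borrowed from first-order terms. A term has finitely many
generalizations up to renaming, since none is larger than the term itself;
this is a classical fact about the order studied by Plotkin~\cite{plotkin} and
Reynolds~\cite{reynolds}. Related finiteness arguments for equational theories
appear in~\cite[Section~6]{baader}. A generalization of a feature structure,
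however, can have exponentially more nodes than the structure, so we count
paths instead. The resulting finiteness statement is asserted in passing
in~\cite[proof of Theorem~4.28]{report}, where well-foundedness is given as
the reason. Our contribution is to prove it directly and to deduce
well-foundedness from it. The two elementary facts about paths that we need
also occur in~\cite{wf}; each is proved below in a sentence.

Section~\ref{sec:basics} fixes the definitions and section~\ref{sec:wf}
contains the proof. Sections~\ref{sec:parsing} and~\ref{sec:termination} treat
the application to parsing. There our hypotheses differ from those printed
in~\cite{wf}: we make explicit what is needed of the subsumption check, and we
either use the off-line parsability condition of the earlier
report~\cite{report} or assume one more invariant. The reasons are given at
the end of the paper.

\section{Theory of feature structures}
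\label{sec:basics}

We follow~\cite{carpenter,wf}, but allow several roots from the start. Fix
non-empty finite sets \feats\ and \types, the latter partially ordered by
$\subsumes$ with least element $\bot$. No well-typedness condition is imposed.

A \textbf{multi-rooted structure} (MRS) $\sigma$ consists of a finite set
$Q_\sigma$ of nodes, a type $\theta(q)$ for each node $q$, a partial function
$\delta_\sigma:Q_\sigma\times\feats\to Q_\sigma$ giving the labeled arcs, and
a list $\qbar_1,\ldots,\qbar_m$ of distinct nodes, the roots. Every node must
be reachable from some root. The number $m$ is the \textbf{length} of
$\sigma$, and a \textbf{TFS} is an MRS of length one. An MRS is
\textbf{acyclic} if its graph has no directed cycle.

A \textbf{path} of $\sigma$ is a pair $(i,\pi)$, with $\pi\in\feats^*$, such
that some walk from $\qbar_i$ is labeled $\pi$. The walk is unique because
$\delta_\sigma$ is a function, so each path has exactly one end node. We write
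$\Pi(\sigma)$ for the set of paths of $\sigma$.

\begin{definition}[Subsumption]
Let $\sigma$ and $\rho$ be MRSs. Then $\sigma$ \textbf{subsumes} $\rho$,
written $\sigma\subsumes\rho$, if they have equal length and some map
$h:Q_\sigma\to Q_\rho$
\begin{itemize}
\item sends the $i$-th root of $\sigma$ to the $i$-th root of $\rho$, for
      each $i$;
\item satisfies $\theta(q)\subsumes\theta(h(q))$ for each node $q$;
\item preserves arcs: $\delta_\sigma(q,f)=q'$ implies
      $\delta_\rho(h(q),f)=h(q')$.
\end{itemize}
\end{definition}

Such a map carries a walk from the $i$-th root to an equally labeled walk from
the $i$-th root, so
\begin{equation}
\label{eq:paths}
\sigma\subsumes\rho \quad\text{implies}\quad \Pi(\sigma)\subseteq\Pi(\rho).
\end{equation}
Subsumption is reflexive and, as the maps compose, transitive. Two MRSs are
\textbf{comparable} if one subsumes the other, and \textbf{alphabetic
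variants} if each subsumes the other. In particular, renaming the nodes of an
MRS yields a variant. We write $\rho\sqsupset\sigma$ if $\sigma\subsumes\rho$
and $\rho\not\subsumes\sigma$.

\section{Well-foundedness}
\label{sec:wf}

Subsumption is \textbf{well-founded} on a class of structures if the class
contains no infinite sequence
$\sigma_0\sqsupset\sigma_1\sqsupset\sigma_2\sqsupset\cdots$.

\begin{lemma}
\label{lem:finite}
Up to renaming of nodes, only finitely many MRSs subsume a given acyclic MRS
$\rho$.
\end{lemma}

\begin{proof}
A walk in $\rho$ never revisits a node, so $\Pi(\rho)$ is finite. Let
$\sigma\subsumes\rho$. Every node of $\sigma$ is the end of one of its paths,
so by~\eqref{eq:paths}
\[
|Q_\sigma|\;\le\;|\Pi(\sigma)|\;\le\;|\Pi(\rho)|.
\]
As \types\ and \feats\ are finite, there are only finitely many ways to choose
types, arcs and roots on a bounded number of nodes.
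\end{proof}

\begin{theorem}
\label{thm:wf}
Subsumption is well-founded on acyclic MRSs, and in particular on acyclic
TFSs.
\end{theorem}

\begin{proof}
In a sequence $\sigma_0\sqsupset\sigma_1\sqsupset\cdots$, transitivity shows
that every term subsumes $\sigma_0$ and that no two terms are variants. By
lemma~\ref{lem:finite} the sequence is finite.
\end{proof}

This completes the proof of the main theorem. To see why paths are the right
thing to count, let $\rho$ be a row of $n+1$ nodes of type $\bot$, each joined
to the next by both an $f$-arc and a $g$-arc. Unfolding $\rho$ gives a binary
tree that subsumes $\rho$ and has $2^{n+1}-1=|\Pi(\rho)|$ nodes, so the bound
in the lemma is attained.

Acyclicity cannot be dropped~\cite[Theorem~3.5]{wf}. We show this with a
folklore example.

\begin{theorem}
On the class of all TFSs, subsumption fails to be well-founded.
\end{theorem}

\begin{proof}
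Fix a feature $f$. Let $C_n$ have nodes $0,\ldots,n-1$, all of type $\bot$,
with root $0$ and an $f$-arc from each $r$ to $r+1 \bmod n$. Reduction modulo
$n$ shows that $C_{2n}\subsumes C_n$. The converse fails, since the walk
labeled $f^n$ returns to the root in $C_n$ but not in $C_{2n}$. Hence
$C_1\sqsupset C_2\sqsupset C_4\sqsupset\cdots$.
\end{proof}

\section{Parsing}
\label{sec:parsing}

Fix a grammar $G$ and an input $w=w_1\cdots w_n$. As in~\cite{wf},
$PT_w(i+1,j)$ is the MRS formed by the lexical categories of
$w_{i+1},\ldots,w_j$, and $\sigma\derives\rho$ means that $\sigma$ derives
$\rho$ in $G$. Our proofs use nothing about $\derives$ beyond the hypotheses
stated below, so it may be taken to be any binary relation on MRSs.

\begin{definition}[Items]
An \textbf{item} is a tuple $x=[i,\sigma,j,k]$, where $0\le i\le j\le n$,
$\sigma$ is an MRS, and the dot position $k$ is at most the length of
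$\sigma$. Its \textbf{recognized part} $\hat{x}$ is the MRS consisting of the
first $k$ roots of $\sigma$ and all that is reachable from them. Its
\textbf{cell} is the triple $(i,j,k)$, together with an optional label, such
as the rule being applied or a mark saying whether the item is complete.
\end{definition}

A \textbf{computation} proceeds in steps. Each step applies an operation to a
tuple of previously retained items, the \emph{premises}, and produces at most
one item, which is either retained or discarded. The computation
\textbf{terminates} if it has finitely many steps. We assume the following.

\begin{description}
\item[(P1) Finite control.] There are finitely many cells and finitely many
operations. Each operation has a fixed number of premises, possibly zero, and
is applied at most once to any tuple.
\item[(P2) Parsing invariant.] Each retained item $x=[i,\sigma,j,k]$ satisfies
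$\hat{x}\derives PT_w(i+1,j)$.
\item[(P3) Subsumption check.] If $x$ is retained before $y$ and they have the
same cell, then $\hat{x}\not\subsumes\hat{y}$.
\end{description}

By (P1), a computation that retains finitely many items terminates.

Conditions (P1) and (P2) come from~\cite{wf}. The subsumption check
in~\cite{wf} compares the entire MRSs of two items. This is (P3) when items
store only their recognized parts, as in~\cite{report}. It also implies (P3)
when items are labeled by rules and the MRS of each item $x$ is the most
general instance of its rule whose recognized part is at least as specific as
$\hat{x}$. In that case, for $x$ and $y$ in one cell,
$\hat{x}\subsumes\hat{y}$ makes the MRS of $y$ one such instance, and so the
MRS of $x$ subsumes it.

\section{Termination of parsing}
\label{sec:termination}

Recognition with unrestricted unification grammars is undecidable.
\emph{Off-line parsability} is the name of a family of restrictions meant to
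avoid this, originating with Kaplan and Bresnan~\cite{lfg} and compared
in~\cite{jaeger}. Shieber~\cite{shieber} formulated such a restriction by
means of a function with finite range. Wintner and Francez weakened it by
requiring the function to distinguish only incomparable structures. They gave
the weak condition in two forms, which we state relative to a set $\M$ of
MRSs.

\begin{definition}[Weak off-line parsability]
\label{def:olp}
$G$ is \textbf{weakly off-line parsable on $\M$} if there is a function $F$ on
$\M$, taking finitely many values on the MRSs of each length, such that
$F(\sigma)\ne F(\rho)$ whenever $\sigma,\rho\in\M$ satisfy all of the
following:
\begin{enumerate}
\item $\sigma$ and $\rho$ are incomparable;
\item for some $w,i,j$, both derive $PT_w(i+1,j)$;
\item $\sigma\derives\rho$.
\end{enumerate}
$G$ is \textbf{pairwise} weakly off-line parsable on $\M$ if this holds with
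clause~3 omitted.
\end{definition}

Clause~3 is present in~\cite[Definition~5.3]{wf} and absent
from~\cite[Definition~4.27]{report}. Both sources take $\M$ to be the set of
all MRSs, and require that $F$ have finite range and satisfy
$F(\sigma)\subsumes\sigma$. In these respects definition~\ref{def:olp} asks
less.

\begin{theorem}
\label{thm:pairwise}
Suppose a computation satisfies \textup{(P1)--(P3)}, and the recognized parts
of its retained items are acyclic and belong to $\M$. If $G$ is pairwise
weakly off-line parsable on $\M$, the computation terminates.
\end{theorem}

\begin{proof}
Classify the retained items $x$ by their cell and the value $F(\hat{x})$.
There are finitely many classes. Within a class, any two recognized parts are
comparable, by (P2) and the choice of $F$, and an earlier one never subsumes a
later one, by (P3). In order of retention they therefore decrease strictly. By
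theorem~\ref{thm:wf} every class is finite, so finitely many items are
retained.
\end{proof}

If clause~3 is kept, $F$ constrains only structures related by derivation, and
we need to know which items are so related. Call $x$ an \textbf{antecedent} of
a retained item $y$ if $x$ is a premise of the step that retained $y$, or an
antecedent of such a premise. The following assumption expresses that the
parser builds derivations bottom-up.

\begin{description}
\item[(P4) Bottom-up invariant.] If $x$ is an antecedent of $y$ and they have
the same cell, then $\hat{y}\derives\hat{x}$.
\end{description}

\begin{theorem}
\label{thm:weak}
Suppose a computation satisfies \textup{(P1)--(P4)}, and the recognized parts
of its retained items are acyclic and belong to $\M$. If $G$ is weakly
off-line parsable on $\M$, the computation terminates.
\end{theorem}

\begin{proof}
Suppose infinitely many items are retained. Give an item height $0$ if it has
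no premises, and otherwise one more than the greatest height of its premises.
By (P1) and induction there are finitely many items of each height. Make each
item of positive height the child of one of its highest premises. K\"onig's
lemma says that an infinite forest with finite levels has an infinite branch.
We thus obtain retained items $x_0,x_1,\ldots$, each a premise of the next.

Infinitely many of them share a cell and a value of $F$. If $x_a$ and $x_b$
are two of these and $a<b$, then $\hat{x}_b\derives\hat{x}_a$ by (P4). Hence
$\hat{x}_a$ and $\hat{x}_b$ are comparable, by (P2) and the choice of $F$, and
(P3) gives $\hat{x}_a\sqsupset\hat{x}_b$. This contradicts
theorem~\ref{thm:wf}.
\end{proof}

Neither theorem is a verbatim copy of~\cite[Theorem~5.4]{wf}, for two reasons.

First, that statement holds vacuously if it is read to the letter. The
requirement $F(\sigma)\subsumes\sigma$ forces $F$ to preserve length, so no
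such function on all MRSs has finite range. Counting values separately for
each length is not a sufficient remedy, because under the definition of
$\derives$ in~\cite{wf} two structures derive each other as soon as both
subsume a third. Suppose that some word has an acyclic category $A$ and that
there is a consistent type $t\ne\bot$. For $m\ge1$, form $A_m$ by attaching to
a fixed leaf of $A$ an $f$-chain of $m$ new nodes, the last of type $t$ and
the others of type $\bot$. For $m<m'$, the structures $A_m$ and $A_{m'}$ are
incomparable. Yet they and $A$ all subsume the structure obtained by attaching
$m'$ nodes of type $t$. So $F$ would have to be injective on
$\{A_1,A_2,\ldots\}$. This is why we introduced $\M$, which need only contain
the recognized parts that the parser retains.

Second, the proof in~\cite{wf} infers that $F$ distinguishes the recognized
parts of two items from the incomparability of their entire MRSs. It does not
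show that the recognized parts are incomparable, or that one derives the
other. Condition (P3) deals with the first point. The second is dealt with by
the pairwise condition in theorem~\ref{thm:pairwise}, and by (P4) in
theorem~\ref{thm:weak}. None of this affects the well-foundedness theorem,
which section~\ref{sec:wf} proves in its original generality.

\end{document}
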